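# Finite sample limits of MPPI: superexponential lower bounds and minimax closed-loop sample complexity

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper asks how far the closed-loop sample bound recently proved for model predictive path integral (MPPI) control by Lei, Nešić and Pu can be reduced. We work with a subclass of their plants: inputs lie in $[0,1]^m$, the dynamics have Lipschitz constant $L>1$, the stage cost is Lipschitz and at least $\|x\|$, minimizers are unique, and optimal costs are at most $\gamma\|x\|$. A controller must bring the state from the unit ball to the ball of radius $\epsilon\le 1/2$ within $L^{\gamma/2}/\epsilon$ steps, using a black-box simulator that it can start from visited or previously simulated states. For fixed $L$ and $\gamma\to\infty$, we prove that the minimax number $S$ of simulator calls, over plants of any dimension, satisfies
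$$
\log S=(1+o(1))\,m\left(\tfrac12\gamma^2\log L+\gamma\log\tfrac1\epsilon\right).
$$
For controllers that see only the costs of their rollouts, the lower bound holds with three state variables, where seeing the simulated states would reduce $\log S$ to $O(m(\gamma+\log\frac1\epsilon))$. On these three-state plants, MPPI with horizon $\lfloor\gamma\rfloor$, a uniform prior and any sufficiently small temperature attains the exponent, including its leading constant. We also give one known plant that is hard for every state-independent prior, and a scalar plant that is hard for a truncated Gaussian prior of fixed variance centered at the optimum.

## 1. Introduction

Model predictive control (MPC) solves an optimal control problem at every time step. When the dynamics or costs are nonsmooth, this problem is often handed to a sampling method. MPPI is a widely used example: it simulates random input sequences and averages them with weights that decay exponentially in their cost (Williams et al., 2018). Its main computational expense is simulation, so a closed-loop guarantee is useful only together with a count of the rollouts it needs.

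Lei, Nešić and Pu (2026) proved semi-global practical recurrence of finite-sample MPPI. They assume Lipschitz continuity, a unique minimizer, coverage by the prior, and the cost domination condition of MPC without terminal constraints (Grimm et al., 2005). Their sufficient sample size contains a factor $\exp(C_N^2/\lambda^2)$, where $C_N$ bounds the rollout cost and the temperature $\lambda$ must be small. This leaves open how much of the cost comes from the analysis, how much from MPPI, and how much from the assumptions.

Related work follows two directions. (1) The first gives sufficient sample sizes. Yoon and Kim (2026a,b) treat closed-loop stability for linear and contracting nonlinear systems. Fiedler and Borghi (2026) treat iterated MPPI as a global optimizer and obtain sample sizes polynomial in $1/\lambda$ under local strong convexity and further regularity. (2) The second identifies obstructions. Pan et al. (2026) show that, for unstable linear-quadratic problems, isotropic Gaussian sampling needs exponentially many samples in the horizon to find a low-cost rollout. Beaudin et al. (2026) also obtain an exponential dependence on the horizon for zeroth-order methods. Ito et al. (2026) relate stability on linear plants to the effective sample size. To our knowledge, no earlier result gives a superexponential closed-loop lower bound, or the minimax cost of stabilization under cost domination.

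We determine this cost for the globally Lipschitz class $\mathcal C(\gamma,L)$ of Section 2, for fixed $L>1$ and large domination constant $\gamma$. Our contributions are:

1. The minimax number of simulator calls is $\exp\big((1+o(1))\,m(\frac12\gamma^2\log L+\gamma\log\frac1\epsilon)\big)$. The lower bound covers adaptive, randomized controllers that simulate from visited or previously simulated states and have $L^{\gamma/2}/\epsilon$ time steps. It needs three states if only rollout costs are observed, and polynomially many otherwise.

2. MPPI has a sufficient sample size that is the same for all small temperatures. On plants with stabilizing horizon $\lfloor\gamma\rfloor$ and a quasiconvex cost in the first input, it attains the minimax exponent among controllers that observe only rollout costs.

3. Knowing the plant does not remove the quadratic exponent for MPPI. It persists on one plant for every state-independent prior, and on a scalar plant for product priors with bounded marginal densities.

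Several ingredients are classical. Hiding a small region from an adaptive algorithm goes back to Nemirovski and Yudin (1983). Hidden action sequences are standard in reinforcement learning (Koenig and Simmons, 1993), and our simulator model is that of local planning (Weisz et al., 2021). Resolving early inputs more finely than late ones appears in Buşoniu et al. (2018). The new part is a family of plants that forces this resolution at every step while keeping minimizers unique and wasting almost none of the constant $\gamma$.

*Notation:* $\|\cdot\|$ is the maximum norm and $z_+=\max\{z,0\}$. The map $\mathrm{sat}_I$ projects each coordinate onto the interval $I$, and $\mathrm{sat}_b=\mathrm{sat}_{[-b,b]}$. A function is quasiconvex if its sublevel sets are convex. Throughout, $L>1$ is fixed, $m\ge1$, $\epsilon\in(0,1/2]$, and $\gamma$ is sufficiently large. The threshold on $\gamma$, the constants in $O(\cdot)$ and the constant $C$ below depend only on $L$. We write
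$$
E=\tfrac12\gamma^2\log L+\gamma\log\tfrac1\epsilon,\qquad E_\pm=\Big(1\pm C\,\frac{\log\gamma}{\gamma}\Big)E .
$$

## 2. Problem Setting and Algorithm

### 2.1 System Dynamics and Optimization Problem

A plant is a system $x_{t+1}=f(x_t,u_t)$, with $x_t\in\mathbb R^n$ and $u_t\in\mathbb U=[0,1]^m$, together with a stage cost $\ell$. For $\mathbf u\in\mathbb U^N$ with predicted states $\hat x_0=x,\hat x_1,\dots$, define
$$
J_N(x,\mathbf u)=\sum_{k=0}^{N-1}\ell(\hat x_k,u_k),\qquad V_N(x)=\min_{\mathbf u}J_N(x,\mathbf u),
$$
and, for $N\ge2$, $Q_N(x,u)=\ell(x,u)+V_{N-1}(f(x,u))$. The class $\mathcal C(\gamma,L)$ consists of the plants, of any dimension $n$, that satisfy three assumptions.

**Assumption 1 (Lipschitz continuity).** For all arguments,
$$
\|f(x,u)-f(x',u')\|\le L\|x-x'\|+\|u-u'\|,\qquad |\ell(x,u)-\ell(x',u')|\le 3\|x-x'\|+\|u-u'\|.
$$

**Assumption 2 (Cost domination).** $\ell(x,u)\ge\|x\|$ and $V_N(x)\le\gamma\|x\|$ for all $x,u,N$.

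**Assumption 3 (Unique minimizer).** $J_N(x,\cdot)$ has a unique minimizer for all $x,N$.

**Remark 1 (Discussion of Assumptions 1–3).** These conditions imply Assumptions 1–4 of Lei et al. (2026), with $\sigma(x)=\|x\|$, $\bar a\equiv\gamma$ and zero terminal cost. In particular, their uniform separation gap is positive by continuity and compactness. Their Assumption 5 holds for every prior of full support. Our lower bounds therefore apply in their setting. Our upper bounds are stated only for $\mathcal C(\gamma,L)$.

### 2.2 Finite-Sample MPPI and Simulator-Based Controllers

At each time, MPPI draws $\mathbf u^{(1)},\dots,\mathbf u^{(M)}$ independently from a prior $P$ on $\mathbb U^N$ and applies
$$
u_t=\frac{\sum_i e^{-J_N(x_t,\mathbf u^{(i)})/\lambda}\,u_0^{(i)}}{\sum_i e^{-J_N(x_t,\mathbf u^{(i)})/\lambda}} .
$$

More generally, a *controller* observes $x_t$, makes simulator calls, and applies an input. It may be randomized and may remember all its observations. It knows $m,n,\gamma,L,\epsilon$, but not $f$ or $\ell$. A *call* names an input $u$ and a state $x$, which must be a visited state or the result of an earlier call. The simulator returns $\ell(x,u)$ and stores $f(x,u)$ as the result.

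- A *shooting controller* can refer to stored results but cannot read them. Examples are MPPI with warm starts or several iterations, the cross-entropy method and CMA-ES.
- A *state-aware controller* can also read the results. Examples are tree search and sampling with feedback.

A controller *succeeds in time $T$* if $\|x_t\|\le\epsilon$ for some $t\le T$. It has *budget* $S$ if it makes at most $S$ calls in these $T$ steps. MPPI has budget $MNT$.

## 3. Main Results

Section 3.1 gives the lower bounds and Section 3.2 matches them. Section 3.3 analyzes MPPI itself, and Section 3.4 allows the prior to be designed for the plant. All proofs are in the appendices.

### 3.1 Lower Bounds for Simulator-Based Controllers

The hard plants rest against a stop. The correct input lifts the state off the stop by about $\epsilon L^{-\gamma}$, and the dynamics multiply this clearance by almost $L$ at each step. Any input error pushes the state back, so a later error cannot cancel an earlier one. Up to polynomial factors, the $j$th input must be accurate to $\epsilon L^{j-\gamma}$. The product of these tolerances is about $e^{-E}$.

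**Proposition 1 (Lower bounds).** Consider a controller with budget $S$ and time $T$.

(i) If it is a shooting controller and $T\le L^{\gamma/2}/\epsilon$, there are a plant in $\mathcal C(\gamma,L)$ with $n=3$ and a state $\|x_0\|\le1$ for which
$$
\mathbb P(\text{success})\le L^{-\gamma/4}+S\,e^{-mE_-}.
$$

(ii) If it is state-aware, there are a plant in $\mathcal C(\gamma,L)$ with $n=O(m\gamma^2(\gamma+\log\frac1\epsilon))$ and a state $\|x_0\|\le1$ for which
$$
\mathbb P(\text{success})\le (S+T)\,e^{-mE_-}.
$$

**Remark 2 (Interpretation of the lower bounds).** The controller is not asked to minimize $J_N$. It only has to enter the target ball once. Some limit on time is needed, because random inputs eventually succeed on these plants. The limit in (i) is far above the recurrence time of Lei et al. (2026), which is $O(\gamma/\epsilon)$ for long horizons. The proposition does not cover simulators that can be started at an arbitrary state.

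### 3.2 Minimax Sample Complexity

Cost domination forces an optimal trajectory to reduce $\|x\|$ within about $\gamma$ steps. It therefore suffices to find such a segment and execute it, in the spirit of contraction-based MPC (Alamir, 2017). With access to states, one can also merge nearby rollouts, as in Barraquand and Latombe (1993).

**Proposition 2 (Upper bounds).** Each of the following controllers succeeds in time $O(\gamma^2\log\frac1\epsilon)$ on every plant satisfying Assumptions 1 and 2, from every $\|x_0\|\le1$:

(i) a deterministic shooting controller with budget $e^{mE_+}$;

(ii) a deterministic state-aware controller with budget $\exp O\big((n+m)(\gamma+\log\frac1\epsilon)\big)$.

Propositions 1 and 2 together give the main result.

**Corollary 1 (Minimax sample complexity).** Let $S^\star$ be the least budget with which some controller succeeds in time $\lfloor L^{\gamma/2}/\epsilon\rfloor$, with probability at least $1/2$, on every plant in $\mathcal C(\gamma,L)$ and from every $\|x_0\|\le1$. Then
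$$
\log S^\star=\Big(1+O\Big(\frac{\log\gamma}{\gamma}\Big)\Big)\,m\Big(\frac{\gamma^2}{2}\log L+\gamma\log\frac1\epsilon\Big).
$$
This holds for shooting controllers, even if only plants with $n=3$ are allowed. It also holds for state-aware controllers.

**Remark 3 (The value of simulated states).** Fix $m$ and $\epsilon$. For $n=3$, reading the simulated states reduces the budget from $\exp\Theta(\gamma^2)$ to $\exp O(\gamma)$. In polynomially large dimension, it does not change even the leading constant of the exponent.

### 3.3 Practical Recurrence of Finite-Sample MPPI

Call a horizon $N\ge2$ *stabilizing* if $V_N(x)-V_{N-1}(x)\le\frac12\|x\|$ for all $x$. A standard argument, recalled in the proof of Proposition 3, shows that every $N\ge2+\gamma\log(2\gamma^2)$ is stabilizing.

MPPI averages its samples, so we also need averages of good inputs to be good. Call $\mu\in(0,\epsilon/8]$ an *averaging margin* if, for all $\|x\|\le\gamma$,
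$$
u\in\operatorname{conv}\{v:Q_N(x,v)\le V_N(x)+\mu\}\ \Longrightarrow\ Q_N(x,u)\le V_N(x)+\epsilon/8 .
$$
If every $Q_N(x,\cdot)$ is quasiconvex, $\mu=\epsilon/8$ is a margin. In general a margin exists by Assumption 3, as the proof below shows.

**Proposition 3 (A sample size independent of the temperature).** Consider a plant in $\mathcal C(\gamma,L)$, a stabilizing horizon $N$ and a margin $\mu$. Suppose that, for some $q>0$,
$$
P\big(J_N(x,\mathbf u)\le V_N(x)+\mu/2\big)\ge q\qquad\text{for all }\|x\|\le\gamma .
$$
Let $T=\lceil4\gamma\log(\gamma/\epsilon)\rceil$ and $p\in(0,1)$. If
$$
M\ge\frac8q\log\frac Tp,\qquad 0<\lambda\le\frac{\mu}{2\log\big(48NL^N/(q\epsilon)\big)},
$$
then MPPI succeeds in time $T$ with probability at least $1-p$, from every $\|x_0\|\le1$. For the uniform prior one can take
$$
q=\Big(\frac{\mu}{6N^2}\Big)^{mN}L^{-mN(N-1)/2}.
$$

Let $\mathcal C_0$ be the set of plants in $\mathcal C(\gamma,L)$ for which $N=\lfloor\gamma\rfloor$ is stabilizing and every $Q_N(x,\cdot)$ is quasiconvex.

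**Corollary 2 (Optimality of MPPI).** The plants in Propositions 1(i), 4 and 5 belong to $\mathcal C_0$. On every plant in $\mathcal C_0$, MPPI with $N=\lfloor\gamma\rfloor$, the uniform prior and any sufficiently small $\lambda$ succeeds with probability at least $1/2$, within the time $T$ of Proposition 3 and with budget $e^{mE_+}$. It thus attains the minimax exponent among shooting controllers on $\mathcal C_0$.

**Remark 4 (Interpretation and comparison).** The factor $\exp(C_N^2/\lambda^2)$ of Lei et al. (2026) arises from approximating the infinite-sample update. Recurrence does not need that approximation, and one sample size serves all small temperatures. What cannot be removed is the factor $L^{mN^2/2}$, whose exponent is sharp to leading order at $N=\lfloor\gamma\rfloor$.

On the whole class $\mathcal C(\gamma,L)$, our guarantee for unmodified MPPI is weaker than Corollary 1. It uses $N\approx2\gamma\log\gamma$, which costs a factor of order $\log^2\gamma$ in the exponent, and it depends on $\mu$. We do not determine whether these losses are necessary.

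### 3.4 Priors Designed for the Plant

In Proposition 1 the plant is chosen after the controller. For MPPI with a state-independent prior, as analyzed by Lei et al. (2026), the order can be reversed.

**Proposition 4 (One plant for all priors).** Let $\epsilon=1/2$. There is a plant in $\mathcal C(\gamma,L)$ with $n\le m\gamma$ that has the following property. For all $N$, $M$, $\lambda$, every state-independent prior $P$ and every $T\le L^{\gamma/2}$, there is a state $\|x_0\|\le1$ from which MPPI succeeds in time $T$ with probability at most
$$
L^{-\gamma/4}+MNT\,e^{-mE_-}.
$$

## 4. Example

The simplest hard plant is scalar and has no hidden parameter. With the constants of (1) and (4) below, it is
$$
x^+=\mathrm{sat}_{[0,s]}\big(s-\eta-a(s-|x|)_++\beta\min\{h,\|u\|\}\big),
$$
$$
\ell(x,u)=\max\{|x|,\min\{s,2|x|\}\}+\min\{\zeta,\|u\|\}.
$$
It describes an unstable load that rests against a stop at $x=s=2\epsilon$. Full effort, $u=0$, exceeds the load by the small amount $\eta$. The optimal sequence is $\mathbf u=0$ for every state and horizon.

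**Proposition 5 (Priors with bounded density).** This plant belongs to $\mathcal C(\gamma,L)$. Suppose that the $mN$ coordinates of each sample are independent with densities at most $B$. The densities may depend on the state and on earlier time steps. Then for all $N,M,\lambda$ and $T\le L^{\gamma/2}/\epsilon$, MPPI succeeds from $x_0=s$ in time $T$ with probability at most
$$
BL^{-\gamma/4}+MNT\,B^{m\gamma}e^{-mE_-}.
$$

The proposition applies to an isotropic Gaussian of fixed variance, centered at the optimum and truncated to $\mathbb U^N$. This is the type of well-aligned prior used in the experiments of Lei et al. (2026). It needs a budget of $\exp((1-o(1))mE)$.

If the same Gaussian is clipped instead of truncated, a sample equals the optimum with probability $2^{-mN}$. Proposition 3 with $N=\lfloor\gamma\rfloor$ then shows that $M=O(2^{m\gamma}\log T)$ suffices at low temperature. On this plant, the treatment of the input bounds decides whether the cost is exponential or superexponential.

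## 5. Conclusions

For Lipschitz plants with cost domination constant $\gamma$ and $L>1$, practical recurrence within the stated time limit costs $\exp((1+o(1))mE)$ simulator calls in the worst case. The temperature dependence in the existing guarantee can be removed, but an exponent quadratic in $\gamma$ remains for every controller in our model. Better guarantees require further assumptions, such as low state dimension together with access to the simulated states. The exact worst-case exponent of unmodified MPPI outside $\mathcal C_0$ remains open.

## Supporting Theoretical Results

Lemma 1 is used for the upper bounds. Lemma 2 places all the hard plants in $\mathcal C(\gamma,L)$, and Lemma 3 gives the precision they require.

**Lemma 1 (Rollout sensitivity).** Let $\xi\in(0,1]$ and $\xi_k=\xi L^{k+1-N}$. If $\|u_k-u_k'\|\le\xi_k$ for all $k<N$, then the stage costs of $\mathbf u$ and $\mathbf u'$ from a common initial state differ by at most $3N\xi$. For fixed $\mathbf u$, the set of such $\mathbf u'\in\mathbb U^N$ has volume at least $\xi^{mN}L^{-mN(N-1)/2}$.

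*Proof.* At step $j<N$ the states differ by at most $\sum_{k<j}L^{j-1-k}\xi_k\le j\xi$. The stage costs therefore differ by at most $3j\xi+\xi\le3N\xi$. The volume is at least $\prod_k\xi_k^m$. ∎

**The hard plants.** For a constant $C_0$ depending only on $L$, put
$$
K=\lfloor\gamma-C_0\log\gamma\rfloor,\quad \beta=\frac1K,\quad a=L-\beta,\quad s=2\epsilon,\quad \rho=\frac sK,\quad h=\frac{s}{8K^2},\quad \zeta=\frac{e^{-E}}2 . \tag{1}
$$
Note that $\zeta\le h$. The state is $x=(r,y)\in\mathbb R\times\mathbb R^{n-1}$. Given $\eta\in(0,s]$ and maps $g,d,\tilde d$, define
$$
\begin{aligned}
r^+&=\mathrm{sat}_{[0,s]}\big(s-\eta-a(s-|r|)_++\beta d(y,u)\big),\qquad y^+=\mathrm{sat}_{r^+}\big(g(y,u)\big),\\
\ell(x,u)&=\psi(\|x\|)+\min\{\zeta,\tilde d(y,u)\},\qquad \psi(v)=\max\{v,\min\{s,2v\}\}.
\end{aligned}\tag{2}
$$
The function $\psi$ equals $s$ on $[s/2,s]$. The term with $\zeta$ serves only to break ties. We impose three conditions.

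- **(H1)** $\|g\|\le\rho$, and $g$ satisfies the Lipschitz bound imposed on $f$. The maps $d,\tilde d$ take values in $[0,h]$ and are $1$-Lipschitz in each argument.
- **(H2)** There is a map $\kappa:\mathbb R^{n-1}\to\mathbb U$ such that $\tilde d(y,u)=0$ if and only if $u=\kappa(y)$.
- **(H3)** There is an integer $D\ge0$ with the following property. Let $y_{t+1}=g(y_t,u_t)$ and $y^\star_{t+1}=g(y_t^\star,\kappa(y_t^\star))$ start at the same point, with arbitrary inputs $u_t$. Then $d(y_t^\star,\kappa(y_t^\star))\le d(y_t,u_t)$ for all $t$, and the left side vanishes for $t\ge D$.

If $d=\tilde d$, then (H2) implies (H3) with $D=0$.

**Lemma 2 (Admissibility).** Suppose (H1)–(H3) hold and $\tau:=D+1+\lceil\log_a(s/\eta)\rceil\le\gamma-2$. Then the plant (2) belongs to $\mathcal C(\gamma,L)$, and the feedback $\kappa$ generates its optimal sequences. If also $d=\tilde d$ and every $d(y,\cdot)$ is quasiconvex, the plant belongs to $\mathcal C_0$.

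*Proof.* **(1) Lipschitz bounds.** The map $r^+$ has Lipschitz constant $a+\beta=L$ in $x$ and $\beta$ in $u$. The map $(b,z)\mapsto\mathrm{sat}_b(z)$ is $1$-Lipschitz in the maximum norm for $b\ge0$. Hence $f$ satisfies Assumption 1. So does $\ell$, since $\psi$ is $2$-Lipschitz. Also $\ell\ge\|x\|$.

**(2) Clearance.** For $t\ge1$ we have $\|x_t\|=r_t$. Write $\Delta_t=(s-|r_t|)_+$ and $d_t=d(y_t,u_t)$. Then
$$
\Delta_{t+1}=\mathrm{sat}_{[0,s]}(\eta+a\Delta_t-\beta d_t). \tag{3}
$$
Since $d_t\le h\le\beta s$, whatever the input,
$$
\Delta_t\ge\beta s\quad\Longrightarrow\quad\Delta_{t+1}\ge\min\{s,(L-2\beta)\Delta_t\}. \tag{$*$}
$$
In particular, $|r_t|<\rho$ implies that all later states are zero. As long as $r_1,\dots,r_t\ge\rho$, the saturation of $y$ has been inactive, so $y$ has followed $g$.

**(3) Optimality and uniqueness.** Let $x_t^\star$ be generated by $\kappa$, and let $x_t$ be any trajectory with the same initial state. We claim that $r_t^\star\le r_t$ for $t\ge1$. Suppose this holds up to time $t$ and that $r_1^\star,\dots,r^\star_t\ge\rho$. Then both $y$-components have followed $g$, so (H3) gives $d_t^\star\le d_t$, and (3) gives the claim at time $t+1$. Once $r_t^\star<\rho$, the later states $x^\star$ vanish and the claim is trivial.

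Thus $\kappa$ minimizes every stage cost. Any other sequence pays a positive tie-breaking term at the first time it differs from the sequence generated by $\kappa$. This proves Assumption 3.

**(4) Cost domination.** We first show that $x_t^\star=0$ for $t\ge\tau$. This is clear if $r_t^\star<\rho$ for some $1\le t<\tau$. Otherwise $d_t^\star=0$ for $D\le t<\tau$, and (3) gives $\Delta^\star_{D+j}\ge\min\{s,\eta a^{j-1}\}$ for $1\le j\le\tau-D$. Hence $\Delta^\star_\tau=s$.

If $\|x\|\ge(1-\beta)s$, each of the first $\tau$ stage costs is at most $\max\{\|x\|,s\}\le\|x\|/(1-\beta)$. Since $K\ge\gamma/2$, we get $V_N(x)\le\tau\|x\|/(1-\beta)\le\gamma\|x\|$.

If $\|x\|<(1-\beta)s$, then $(*)$ shows that the norm does not increase and reaches zero in $O(\log K)$ steps. Hence $V_N(x)=O(\log K)\|x\|\le\gamma\|x\|$. This proves Assumption 2.

**(5) Membership in $\mathcal C_0$.** We have $V_N=V_\tau$ for all $N\ge\tau$, so $\lfloor\gamma\rfloor$ is stabilizing. If $d=\tilde d$, then $d$ vanishes along optimal trajectories. Therefore $V_{N-1}(f(x,u))$ is a nondecreasing function of $r^+$ alone. It follows that $Q_N(x,\cdot)$ is a nondecreasing function of $d(y,\cdot)$, and so it is quasiconvex when $d(y,\cdot)$ is. ∎

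Except in Proposition 1(ii), we use
$$
\eta=\tfrac12s(a-1)a^{-K},\qquad \delta_j=\tfrac12Ks\,a^{j+1-K}. \tag{4}
$$
Then $K\eta\le h$. With $D=0$ we have $\tau=K+O(1)$, so the condition on $\tau$ in Lemma 2 holds. Let $K'$ be the number of indices $j\ge0$ with $\delta_j\le h$. Since $s/h=8K^2$, we have $K'\le K$ and $K'=K-O(\log K)$.

**Lemma 3 (Required precision).** Use (4) and let $r_0=s$. If $t$ is the first time at which $r_t<s/2$, there is $t_0\ge0$ with $t_0+K<t$ such that
$$
d_{t_0+j}<\delta_j\qquad(0\le j<K').
$$
Moreover, if $C$ is large enough and $T\le L^{\gamma/2}/\epsilon$, then
$$
\prod_{j<K'}(2K\delta_j)\le\tfrac12e^{-E_-},\qquad 2K\zeta\le\tfrac12e^{-E_-},\qquad 4K^2\eta T\le L^{-\gamma/4}. \tag{5}
$$

*Proof.* Let $t_0<t$ be the last time with $\Delta_{t_0}=0$. By (3),
$$
\Delta_{t_0+j}\le\eta\,\frac{a^j-1}{a-1}<\tfrac12s\,a^{j-K}.
$$
Since $\Delta_t>s/2$, this forces $t-t_0>K$. For $j<K$ we have $\Delta_{t_0+j+1}>0$, so (3) gives
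$$
\beta d_{t_0+j}<\eta+a\Delta_{t_0+j}<\tfrac12s\,a^{j+1-K}=\beta\delta_j .
$$

For the estimates, $\log a=\log L-O(1/K)$ and $K,K'=\gamma-O(\log\gamma)$. Hence
$$
-\log\prod_{j<K'}(2K\delta_j)=\Big[\tbinom K2-\tbinom{K-K'}2\Big]\log a-K'\log(K^2s)=E-O\Big(\frac{\log\gamma}{\gamma}E\Big).
$$
The second bound in (5) follows from (1). The third follows from $\eta\le\epsilon L^{-\gamma}\gamma^{O(1)}$. ∎

## Proof of Proposition 1

We choose a random plant and compare the controller's run with a run that does not depend on this choice.

**(1) A clock and a key.** Let $A$ be the rotation of $\mathbb R^2$ by $2\pi/K$. Its operator norm is at most $1+2\pi/K\le L$. Define the *ticks* $c_k=A^k(\rho/2,0)^\top$, with indices modulo $K$. Distinct ticks are at distance at least $\rho/K=8h$.

Let the key $\theta_0,\dots,\theta_{K-1}$ be independent and uniform on $\mathbb U$. With $\varphi(v)=\mathrm{sat}_{[0,1]}(2-v)$, put
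$$
\kappa(c)=\sum_k\varphi\big(\|c-c_k\|/h\big)\theta_k,\qquad \tilde d(c,u)=\min\{h,\operatorname{dist}((c,u),\operatorname{graph}\kappa)\}.
$$
The summands have disjoint supports, so $\kappa$ is a continuous map into $\mathbb U$. Thus $\tilde d$ is $1$-Lipschitz and satisfies (H2). Since $\kappa=\theta_k$ within distance $h$ of $c_k$,
$$
\tilde d(c_k,u)=\min\{h,\|u-\theta_k\|\}. \tag{6}
$$

A closed ball of radius $v<h$ meets at most one of the supports, so its image under $\kappa$ is a line segment. The set $\{u:\tilde d(c,u)\le v\}$ is the $v$-neighborhood in $\mathbb U$ of such a segment. Hence $\tilde d(c,\cdot)$ is quasiconvex.

**(2) Proof of (i).** Take $y=c$, $g(c,u)=\mathrm{sat}_\rho(Ac)$, $d=\tilde d$ and $\eta$ from (4). By Lemma 2, this three-state plant belongs to $\mathcal C_0$ for every key. Let $x_0=(s,c_0)$.

Fix the controller's random seed. Define the *null run* as its run on the system (2) with $d\equiv\tilde d\equiv h$. In this run, $r$ stays at $s>\epsilon$, the clock advances by one tick per step, and every call returns $s+\zeta$. The null run fails and does not depend on the key. Each of its applied or simulated inputs has a definite tick $k$. Consider three events, defined from the inputs of the null run:

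- (a) an applied input satisfies $\|u-\theta_k\|<K\eta$;
- (b) a simulated input satisfies $\|u-\theta_k\|<\zeta$;
- (c) some $K'$ consecutive inputs $v_0,\dots,v_{K'-1}$ along a simulated trajectory, starting at a tick $k$, satisfy $\|v_j-\theta_{k+j}\|<\delta_j$ for all $j<K'$.

Suppose none of them occurs. We show by induction over calls and time steps that the true run produces the same observations and decisions as the null run.

By (3), (6) and the absence of (a), the visited states keep $r=s$. Every simulated trajectory therefore starts with $r=s$. While $r\ge s/2$, the clock follows the ticks and (6) applies. By Lemma 3 and the absence of (c), $r$ never falls below $s/2$. Hence $\psi(\|x\|)=s$, and the absence of (b) makes the returned cost $s+\zeta$. This completes the induction.

It remains to bound the probabilities. There are at most $S$ windows in (c), since each is determined by its last call. The $K'\le K$ key entries in a window are independent. By (5),
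$$
\mathbb P(\text{success})\le2K\eta T+S(2\zeta)^m+S\prod_{j<K'}(2\delta_j)^m\le L^{-\gamma/4}+Se^{-mE_-}.
$$
This is an average over seeds and keys, so it holds for some fixed key.

**(3) The plant for (ii).** A state-aware controller could read the clearance, so we now store and amplify the inputs before testing them.

Put $w=4h$, $w_j=wL^{1-j}$ for $1\le j\le K$, and $b=\lceil\log_2(1+1/w_K)\rceil$. The cube $\{0,w_j\}^b$ has a self-avoiding edge path through all its vertices (a Gray code), of length $(2^b-1)w_j\ge1$. Let $\phi_j:[0,1]\to[0,w_j]^b$ traverse an initial part of this path at unit speed. Applying $\phi_j$ to each input coordinate gives a $1$-Lipschitz map $\Phi_j:\mathbb U\to[0,w_j]^{mb}$.

Two cube edges without a common vertex are at distance $w_j$, because some coordinate is $0$ on one and $w_j$ on the other. A ball of radius $w_j/4$ therefore meets at most two edges of the path. Consequently, for $\theta$ uniform on $\mathbb U$ and any fixed $z$,
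$$
\mathbb P\big(\|z-L^{j-1}\Phi_j(\theta)\|<h\big)\le(2w_j)^m. \tag{7}
$$

Let $y$ consist of the clock $c^{(0)}$, delayed copies $c^{(1)},\dots,c^{(K)}$, and registers $z_{j,i}\in\mathbb R^{mb}$ for $1\le i\le j\le K$. Define $g$ as the update
$$
c^{(0)}\leftarrow Ac^{(0)},\qquad c^{(j)}\leftarrow c^{(j-1)},\qquad z_{j,1}\leftarrow\Phi_j(u),\qquad z_{j,i+1}\leftarrow Lz_{j,i},
$$
followed by $\mathrm{sat}_\rho$. This map does not depend on the key. The dimension is $n=O(mK^2b)=O(m\gamma^2(\gamma+\log\frac1\epsilon))$. Keep $\kappa$ and $\tilde d$ as functions of $c^{(0)}$ and $u$, set $\eta=\beta h$, and define
$$
d(y)=\max_{1\le j\le K}d^{(j)}(y),\qquad d^{(j)}(y)=\min\Big\{h,\operatorname{dist}\big((c^{(j)},z_{j,j}),\operatorname{graph}(L^{j-1}\Phi_j\circ\kappa)\big)\Big\}.
$$

Conditions (H1) and (H2) hold by construction. To check (H3), note that for $t<j$ the value of $d^{(j)}$ at time $t$ does not depend on the inputs. For $t\ge j$, since $w\le\rho$,
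$$
(c^{(j)},z_{j,j})_t=\big(\mathrm{sat}_\rho(c^{(0)}_{t-j}),\ L^{j-1}\Phi_j(u_{t-j})\big).
$$
The support of $\kappa$ lies in $(-\rho,\rho)^2$, so $\kappa\circ\mathrm{sat}_\rho=\kappa$. Hence $d^{(j)}=0$ for $t\ge j$ under the feedback $\kappa$. This gives (H3) with $D=K$.

Finally, $\tau=K+1+\lceil\log_a(8K^3)\rceil\le\gamma-2$ if $C_0$ is large enough. By Lemma 2, the plant belongs to $\mathcal C(\gamma,L)$.

**(4) Proof of (ii).** Start with $r=s$, $c^{(j)}=c_{-j}$ and zero registers. Define the null run as before, with $d\equiv\tilde d\equiv h$. It keeps $r=s$, and all its states and inputs are independent of the key. It evaluates the plant at no more than $S+T$ pairs $(x,u)$.

At such a pair, with tick $k$, the true plant gives the same next state and cost unless $d(y)<h$ or $\|u-\theta_k\|<\zeta$. As in (6), $d(y)<h$ means that
$$
\|z_{j,j}-L^{j-1}\Phi_j(\theta_{k-j})\|<h\qquad\text{for all }1\le j\le K .
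$$
These $K$ key entries are independent. By (7), the probability is at most
$$
\prod_{j=1}^K(2w_j)^m=\Big((s/K^2)^KL^{-K(K-1)/2}\Big)^m\le\tfrac12e^{-mE_-}.
$$
Also $(2\zeta)^m\le\frac12e^{-mE_-}$. A union bound shows that the two runs agree except with probability $(S+T)e^{-mE_-}$. Averaging again gives a fixed key. ∎

## Proof of Proposition 2

Let $N=\lceil\gamma\rceil+1$ and $\xi=\epsilon/(6N^2)$. Both controllers work in rounds. Suppose a round starts at $x$ with $\epsilon<\|x\|\le1$. Along an optimal trajectory of horizon $N$, some $k<N$ satisfies
$$
\|x_k^\star\|\le\ell(x_k^\star,u_k^\star)\le\frac{\gamma}{N}\|x\|\le\Big(1-\frac1N\Big)\|x\|. \tag{8}
$$
We show that each round reaches a state of norm at most $(1-\frac1{2N})\|x\|$ in fewer than $N$ steps. Then $R=\lceil2N\log\frac1\epsilon\rceil$ rounds suffice, and the time is at most $RN$.

**(i)** For each $k<N$, take a $\xi_k$-net of $\mathbb U$ with at most $(2/\xi_k)^m$ points, where $\xi_k$ is as in Lemma 1. Simulate every sequence in the product of these nets. Find the smallest stage cost returned and apply the inputs that lead to the corresponding state. By (8) and Lemma 1, that state has norm at most
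$$
\Big(1-\frac1N\Big)\|x\|+\frac{\epsilon}{2N}\le\Big(1-\frac1{2N}\Big)\|x\|.
$$
The total budget is at most $RN(2/\xi)^{mN}L^{mN(N-1)/2}\le e^{mE_+}$.

**(ii)** Let $\xi_0=\xi L^{1-N}$, and let level $0$ be $\{x\}$. To form level $k+1\le N-1$, apply every input of a $\xi_0$-net to every state of level $k$. Discard results of norm above $\gamma+1$, and keep one result in each cell of a grid of side $\xi_0$.

Each level adds an error of at most $2\xi_0$, and $\|x_k^\star\|\le\gamma$. By induction, level $k$ contains a state within $2k\xi_0L^{k-1}\le2N\xi<\epsilon/(2N)$ of $x_k^\star$. Apply the inputs that lead to the retained state of least norm. By (8), this gives the required contraction. The budget is at most $RN(4N/\xi_0)^{n+m}$. ∎

## Proof of Proposition 3 and Corollary 2

**(1) Stabilizing horizons exist.** This is the usual argument for MPC without terminal constraints (Grüne and Pannek, 2017, Chapter 6). Let $W_k$ be the cost remaining from step $k$ of an optimal trajectory of horizon $N-1$. Then $W_k\le\gamma\|x_k\|\le\gamma\ell(x_k,u_k)$, so $W_{k+1}\le(1-1/\gamma)W_k$. Replacing the last step by an optimal two-step sequence gives
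$$
V_N(x)-V_{N-1}(x)\le\gamma\|x_{N-2}\|\le\gamma^2e^{-(N-2)/\gamma}\|x\|.
$$
This is at most $\frac12\|x\|$ when $N\ge2+\gamma\log(2\gamma^2)$.

**(2) Margins exist.** By Assumption 1, $Q_N(x,\cdot)$ is Lipschitz with constant $\Lambda=3NL^N$. By Assumption 3 and compactness, there is $\mu\in(0,\epsilon/8]$ such that, for all $\|x\|\le\gamma$, every input with $Q_N(x,u)\le V_N(x)+\mu$ lies within $\epsilon/(8\Lambda)$ of the optimal first input. Convex combinations of such inputs lie in the same ball, so $\mu$ is a margin.

**(3) One MPPI step.** We apply the Laplace argument used by Fornasier et al. (2024) and Lei et al. (2026) directly to the samples. Fix $\|x\|\le\gamma$. By Chernoff's bound, with probability at least $1-e^{-Mq/8}\ge1-p/T$, at least $Mq/2$ samples have cost at most $V_N(x)+\mu/2$. On this event, the total normalized weight of the samples with cost above $V_N(x)+\mu$ is at most
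$$
\frac2q\,e^{-\mu/(2\lambda)}\le\frac{\epsilon}{8\Lambda}.
$$
The first inputs of all other samples satisfy $Q_N\le V_N+\mu$. Since $\mathbb U$ has diameter $1$, the applied input $u$ lies within $\epsilon/(8\Lambda)$ of a convex combination of them. Therefore $Q_N(x,u)\le V_N(x)+\epsilon/4$.

**(4) Recurrence.** Put $W=V_{N-1}$, so that $\|x\|\le W(x)\le\gamma\|x\|$. If $\|x_t\|>\epsilon$ and the event of step (3) occurs, then
$$
W(x_{t+1})\le W(x_t)-\tfrac12\|x_t\|+\tfrac\epsilon4\le\Big(1-\frac1{4\gamma}\Big)W(x_t).
$$
Since $W(x_0)\le\gamma$, the state remains in $\{\|x\|\le\gamma\}$, where step (3) applies again. With probability at least $1-p$, this continues until the target is reached or $T$ steps have passed. In the latter case $\|x_T\|\le\gamma e^{-T/(4\gamma)}\le\epsilon$.

The value of $q$ for the uniform prior follows from Lemma 1 with $\xi=\mu/(6N^2)$.

**(5) Corollary 2.** Membership in $\mathcal C_0$ is verified in the proofs of Propositions 1, 4 and 5. Take $N=\lfloor\gamma\rfloor$, $\mu=\epsilon/8$, $p=1/2$ and the least admissible $M$. Then
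$$
\log(MNT)\le\frac m2N^2\log L+mN\log\frac{48N^2}{\epsilon}+O\Big(\log\frac\gamma\epsilon\Big)\le mE_+ .
$$
Since $T\le L^{\gamma/2}/\epsilon$, Proposition 1(i) gives the matching lower bound. ∎

## Proof of Proposition 4

We place the key in the initial state. Here $s=1$ and $\rho=1/K$. Let $y=(y^0,\dots,y^{K-1})\in(\mathbb R^m)^K$, take $\eta$ from (4), and define
$$
g(y,u)=\mathrm{sat}_\rho(y^1,\dots,y^{K-1},y^0),\qquad\kappa(y)=\mathrm{sat}_{[0,1]}(y^0/\rho),
$$
$$
d(y,u)=\tilde d(y,u)=\min\{h,\rho\|u-\kappa(y)\|\}.
$$
The map $\rho\kappa$ is $1$-Lipschitz, so (H1)–(H3) hold. By Lemma 2, this single plant belongs to $\mathcal C_0$. Its dimension is $mK+1\le m\gamma$.

Let $x_0=(1,\rho\theta_0,\dots,\rho\theta_{K-1})$ with a uniform random key. While $r\ge1/2$, after $k$ steps we have $d=\min\{h,\|u-\theta_k\|/K\}$. The inputs of MPPI depend on the state only through the returned costs, so the inputs of its null run are independent of the key. Step (2) of the proof of Proposition 1 now applies with every tolerance multiplied by $K$. By (5), the success probability is at most
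$$
2K^2\eta T+MNT\Big((2K\zeta)^m+\prod_{j<K'}(2K\delta_j)^m\Big)\le L^{-\gamma/4}+MNT\,e^{-mE_-}.
$$
The bound therefore holds for some fixed initial state. ∎

## Proof of Proposition 5

The plant is (2) without a $y$-component, with $\kappa=0$ and $d=\tilde d=\min\{h,\|u\|\}$. By Lemma 2 it belongs to $\mathcal C_0$.

Condition on the past and on $x_t=s$. By Lemma 3, a sample has cost exactly $N(s+\zeta)$ unless it contains an input with $\|u_k\|<\zeta$ or a window with $\|u_{k+j}\|<\delta_j$ for all $j<K'$. Since $B\ge1$, (5) shows that the probability that some sample has a different cost is at most
$$
MN\Big((B\zeta)^m+\prod_{j<K'}(B\delta_j)^m\Big)\le MN\,B^{m\gamma}e^{-mE_-}.
$$

If all costs are equal, MPPI applies the unweighted average of the first inputs, whatever the temperature. By (3), the state leaves $s$ only if this average has norm below $K\eta$. Inputs are nonnegative, so at least half of the samples must then have first coordinate below $2K\eta$. By Markov's inequality, this has probability at most $4BK\eta$.

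Summing over the $T$ steps and using (5) gives the stated bound. ∎
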